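# Nearly tight bounds on the price of indivisible plots in steady-state crop rotation planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Minimum-Space Crop Rotation Planning problem of Alfandari, Plateau and Schepler in steady state: the data repeat every year and demands must be met forever. Plots may differ arbitrarily in area and yields. We assume that a plot can always be left fallow and that a longer fallow never lowers yields. For a fixed number of crops and seasons, we prove that the linear relaxation is exact up to a safety margin on demands of $O(\sqrt V\log^{20}(2L'))$ times the largest harvest of one plot. Here $L'$ is the maximum cultivation length, and $V\le L'+1$ bounds the total variation of yields between two fallows. The margin depends neither on the number of plots nor on the fallow lengths. It is polylogarithmic in $L'$ when each season has one crop and yields decline during cultivation. Margins of order $\sqrt{V/\log V}$ and $\log L'$ are shown to be necessary, so the bound is optimal up to a polylogarithmic factor in $L'$. The upper bound is an existence result.

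**Keywords:** OR in agriculture, crop rotations, integrality gap, periodic scheduling, discrepancy

## 1. Introduction

The land needed by a fallow system is traditionally estimated by an average. A plot cultivated two years out of ten supplies one fifth of its harvest per year, and these contributions are added over all soils. This is the reasoning behind Allan's land-use factor [1]. Linear programming models in which land is divisible, such as [2], also let any share of the land follow any rotation. Real plots, however, carry one crop at a time, and demand must be met in every season. When plots follow cycles of different lengths, their fallows eventually coincide. With pairwise coprime lengths and exact repetition, total production can even fall to zero.

Alfandari, Plateau and Schepler [3], building on a Madagascan case study [4], introduced the version with indivisible plots, called Minimum-Space Crop Rotation Planning (MSCRP). They proved it strongly NP-hard and solved it by branch-and-price-and-cut. On their two-crop instances, the average gap to the LP bound exceeds 12%, and dividing the plot size by ten saves about 35% of the land. This raises the question of how much is lost to indivisibility, and which parameters govern the loss. Generic rounding gives bounds that grow with the instance. On $P$ plots and $T$ periods, the Shapley–Folkman argument [5] gives an error linear in $T$, and independent rounding gives $O(\sqrt{P\log T})$.

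The closest sharp results come from periodic scheduling. Pinwheel covering [6] is the case of unit demand and of plots that produce one unit during one period and then rest. Mishra [7] and Kawamura and Kobayashi [8] proved that average capacity $1.264\ldots$ suffices there. For the packing counterpart, Bar-Noy and Ladner [9] showed that density $h$ requires only $h+O(\log h)$ channels, and [10; 11] study density thresholds on one channel. All tasks in these models have the same one-slot profile. Longer profiles are staggered in [12], where they are linear, and in [13], where they share one monotone shape and one period. We know of no earlier bound, independent of the number of plots and of their cycle lengths, that allows every plot its own multi-period profile.

We prove such a bound for seasonal demands and show that it is nearly tight. The loss is governed by how irregular the yields are *during cultivation*. The number of plots and the fallow lengths play no role.

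Section 2 defines spells and cycles. Section 3 gives the stationary formulation and states the main theorem. Section 4 establishes the lower bounds. Section 5 collects rounding tools and reduces the number of plots. Sections 6 and 7 treat short and long cycles, and Section 8 closes with open questions.

## 2. Notations, spells and cycles

We use the states and transitions of [3]. A state records the current crop or fallow, the fallow length $l$ and the cultivation length $l'$. The harvest depends on the plot and on the transition. The data are:

- $p=1,\dots,P$: the plots, with areas $s_p$;
- $L$: the value at which the fallow length is capped;
- $L'$: the largest allowed cultivation length;
- $q$: the number of periods, or *seasons*, in a year;
- $d\ge q$: the number of *products*, a product being a pair (crop, season);
- $D\in\mathbb R_+^d$: the yearly demand for the products.

Admissible crops and yields may depend on the season but not on the year. Units are chosen so that one plot harvests at most 1 in one period. A *spell* is a maximal run of cultivated periods. We assume:

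- **(H1)** A plot may enter or stay in fallow in any period.
- **(H2)** Lengthening the fallow before a spell keeps the spell feasible and decreases none of its harvests.

A *rotation* is a doubly infinite sequence of admissible transitions. Initial states only matter for a transient: a plot can stay fallow, adopt the spells of a rotation that begin after period $L$, and produce at least as much as that rotation from period $L+L'$ on.

The *profile* of a spell is the function $g:\mathbb Z\to[0,1]^d$ whose value $g(u)$ is the harvest of the spell $u$ calendar years after its start year. It is supported in $[0,L')$. We fix $V\ge1$ such that
$$\sum_{u\in\mathbb Z}|g_j(u+1)-g_j(u)|\le V$$
for every spell and every product $j$. One can always take $V=L'+1$. One can take $V=2$ if each season has one crop and its yield does not increase from year to year within a spell.

A *cycle* of a plot is a simple directed cycle in the graph whose nodes are the pairs (state, season). It lasts a whole number $a$ of years. Every spell is followed by the state "first period of fallow", so a cycle has at most $q$ spells. We write $\mu_r\in[0,1]^d$ for the average yearly production of cycle $r$.

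Logarithms are in base 2, and all implied constants depend only on $d$.

## 3. Stationary formulation

Let $OPT(D)$ be the least total area of a set of plots having rotations that produce at least $D$ every year. Let $\mathcal R_p$ be the set of cycles of plot $p$. The steady-state form of the relaxed master problem of [3] is
$$LP(D)=\min\Big\{\sum_p s_p\sum_{r\in\mathcal R_p}\lambda_r\ :\ \sum_p\sum_{r\in\mathcal R_p}\mu_r\lambda_r\ge D,\quad \sum_{r\in\mathcal R_p}\lambda_r\le1\ \ \forall p,\quad\lambda\ge0\Big\}.$$
Infeasible problems have value $+\infty$.

**Theorem 1.** *Assume yearly periodic data, (H1) and (H2). There is a constant $C_d$, depending only on $d$, such that the following hold with $\Delta=C_d\sqrt V\log^{20}(2L')$.*

*(i) Choose one cycle, of average production $\mu_p$, for each plot of any set of plots. Then these plots have rotations whose total production is at least $\sum_p\mu_p-\Delta\mathbf 1$ in every year.*

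*(ii) For every demand $D$,*
$$LP(D)\le OPT(D)\le LP\big(D+(\Delta+d)\mathbf 1\big).$$

Part (i) is proved in Sections 5 to 7.

**Proof of (ii) from (i):** A long stretch of a rotation decomposes into cycles and a remainder of bounded length. Any limit point of the fractions of time spent in each cycle is feasible for $LP(D)$. This gives the first inequality.

For the second, take a basic optimal solution for the demand $D+(\Delta+d)\mathbf 1$. Counting the slacks of the plot constraints, it has at most $P+d$ positive variables. Hence all but $d$ plots are either unused or entirely assigned to one cycle. Discard the exceptional plots, which loses at most $d$ per product, and apply (i). ∎

## 4. Lower bounds on the margin

**Theorem 2.** *There are instances with $d=q=1$, satisfying (H1) and (H2), with the following properties.*

*(i) For $L'=4^n$ and $V=2$: the relaxation is feasible for the demand $\frac14\log L'$, but no positive demand can be met.*

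*(ii) For every large integer $b$, every $L'\ge b$ and $V=b+1$: some demand $D$ cannot be met, although the relaxation is feasible for $D+\Omega(\sqrt{b/\log b})$.*

**Proof:** (i) We nest gaps, as in the pinwheel example of [6]. Plot $j=1,\dots,n$ harvests 1 if $l\ge4^j$ and $l'\le4^j$, and 0 otherwise. Each plot has a cycle of average $1/2$.

The productive runs of plot $j$ have length at most $4^j$ and are separated by at least $4^j$ periods. So every interval of $4^{j+1}$ periods contains $4^j$ consecutive periods in which plot $j$ produces nothing. Applying this for $j=n,\dots,1$ gives a period with no production at all.

(ii) Take $n$ plots and independent fair bits $\zeta_{p,u}$ for $1\le u\le b$. Plot $p$ is *active* when it is cultivated with $l\ge b$ and $l'\le b$. It then harvests $\zeta_{p,l'}$, and otherwise it harvests nothing. We will take $n=o(b)$. With probability tending to 1, the cycles made of $b$ fallow and $b$ cultivated periods then have total average at least $n/4-1$.

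Let $N_t$ be the number of active plots in period $t$. A plot is active at most half of the time, so every plan has a window of $b$ periods in which $N_t$ averages at most $n/2+1$. Each plot has at most one active run meeting the window. There are thus at most $(3b^2)^n$ configurations of these runs. For a fixed configuration, the $b$ harvests are independent with laws $\mathrm{Bin}(N_t,1/2)$.

Put $D=n/4-\sqrt n$ and $z=(N-n/2)/\sqrt n$. For large $n$ and some absolute $\kappa\in(0,1]$,
$$\Pr[\mathrm{Bin}(N,1/2)\ge D]\le e^{-\kappa(1-z)}.$$
This is trivial for $z\ge1$. It follows from the central limit theorem for $-5\le z\le1$, and from Hoeffding's bound $e^{-(|z|-2)^2}$ for $z<-5$.

A fixed configuration therefore meets $D$ throughout the window with probability at most $e^{-\kappa b/2}$. With $n=\lfloor\kappa b/(4\ln(3b^2))\rfloor$, a union bound shows that, with probability tending to 1, no plan meets $D$. The relaxation is feasible for $D+\sqrt n-1$. ∎

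## 5. Rounding tools and preprocessing

From now on each plot $p$ has a fixed cycle of $a_p$ years. Plots with $\mu_p=0$ are ignored. For $A$ a power of two, *scale $A$* consists of the plots with $A/2<a_p\le A$. When treating scale $A$ we put
$$\Lambda=\log A,\qquad Q=A^{20}.$$
The power of two $A_0$ is a sufficiently large constant depending on $d$. A *dyadic interval* is a set $[jh,(j+1)h)\cap\mathbb Z$ with $h$ a power of two.

We use Bernstein's inequality in the following form. If the real variables $Z_p$ are independent, $|Z_p|\le b$ and $\sum_p\mathbb EZ_p^2\le v$, then
$$\Big|\sum_p(Z_p-\mathbb EZ_p)\Big|=O\big(\sqrt{v\Lambda}+b\Lambda\big)\tag{1}$$
except with probability $A^{-100}$. Each random experiment below involves fewer than $A^{50}$ such sums, so some outcome satisfies all their bounds.

The next lemma combines Banaszczyk's theorem [14] with the halving argument of [15].

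**Lemma 1.** *Consider finitely many finitely supported random vectors in $\mathbb R^m$, all of Euclidean norm at most $s$. One can select a possible value of each so that the sum is within $O(s\sqrt{\log 2m})$ of the sum of the expectations, in every coordinate.*

**Proof:** By [14], vectors of norm at most 1 in $\mathbb R^m$ have a signed sum whose coordinates are $O(\sqrt{\log2m})$. By approximation, assume that each random vector is uniform on a list of $2^j$ entries. Pair the entries of each list, apply [14] to the differences within pairs, and keep the entry indicated by the sign. The lists are halved, and the total expectation moves by $O(2^{-j}s\sqrt{\log2m})$. Repeat, and sum over $j$. ∎

For each length $a\le A_0$, apply Lemma 1 in $\mathbb R^{da}$ to exact repetitions of the cycles with uniform phases. All these plots together then produce their average up to $O(1)$.

On larger scales we first reduce the number of plots. We obtain disjoint sets with nearly equal sums from a sunflower, a device used in [16].

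**Lemma 2.** *On a scale $A>A_0$, all but at most $A^5$ plots can repeat their cycles exactly, with total production always within $O(1/A)$ of their total average.*

**Proof:** Fix a length $a$ and view each exactly repeated cycle as a vector of $[0,1]^{da}$. Let $k=10dA\Lambda$. The sums of $k$ such vectors lie in $(kA^4+1)^{da}\le2^k$ boxes of side $A^{-4}$.

Any $2Ak^2$ plots have at least $(2Ak)^k$ subsets of size $k$. So more than $k!(a-1)^k$ subsets have their sums in one box. By the Erdős–Rado theorem [17], any family of that many $k$-sets contains $a$ sets with the same pairwise intersection. Removing this intersection leaves $a$ disjoint nonempty sets whose sums agree up to $A^{-4}$.

Shift the $j$-th set by $j$ years. The resulting group produces within $2A^{-3}$ of its average every year. Extract groups until fewer than $2Ak^2$ plots of length $a$ remain.

The deviation of a group from its average has Euclidean norm $O(A^{-5/2})$, and has mean zero under a uniform shift. Lemma 1 gives shifts of the groups with total deviation $O(A^{-2})$. Summing over $a$ proves the lemma, since $2A^2k^2\le A^5$. ∎

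## 6. Short cycles

The following bound holds on every scale. It will be used when $A$ is at most polynomial in $L'$.

**Proposition 1.** *Any set of at most $A^5$ plots of a scale $A>A_0$ has rotations producing at least $\sum_p\mu_p-O(\sqrt V\Lambda^{19})\mathbf 1$ every year.*

We perturb the start years of successive cycles at many resolutions. The plots are divided into tiers of decreasing size, and smaller tiers may change their perturbations more often. The random errors of each tier are cancelled by biasing the later tiers, in the spirit of iterative absorption [18].

### 6.1. Random start years

Read the cycle of plot $p$ from the beginning of one of its spells, placed in year 0. Let $g_p(u)\in[0,1]^d$ be its harvest in year $u$. Then $g_p$ is supported in $[0,a_p]$, and each coordinate has total variation at most $qV$.

Let $\rho=60\Lambda$. Let $h_1\ge\dots\ge h_K$ list each of $A,A/2,\dots,1$ exactly $\rho$ times. Thus $K=O(\Lambda^2)$ and $\sum_{j\ge k}h_j<2\rho h_k$. We call $k$ a *level*.

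Let $\varphi_k$ be the law of $\sum_{j>k}h_j\xi_j$ for independent fair bits $\xi_j$, and put $\psi_k=\frac12(\varphi_k(\cdot-h_k)-\varphi_k)$. Then
$$\varphi_k(\cdot-h_k\xi)=\varphi_{k-1}+(2\xi-1)\psi_k\qquad(\xi\in\{0,1\}).\tag{2}$$

The uniform law on $[0,h)$ has Fourier transform at most $1/(2h|\omega|)$ in modulus at a frequency $0<|\omega|\le\frac12$. For $k\ge1$, the law $\varphi_k$ has $\rho$ convolution factors uniform on $[0,h_k)$. The law $\varphi_0$ has $\rho$ factors uniform on $[0,2A)$. Hence
$$|\hat\varphi_k(\omega)|\le2^{-\rho}\ \text{ if }|\omega|\ge1/h_k,\qquad|\hat\varphi_0(\omega)|\le4^{-\rho}\ \text{ if }|\omega|\ge1/A.\tag{3}$$

Plot $p$ will be given powers of two $A^5\ge M_1\ge\dots\ge M_K\ge1$. Let $I$ be the largest multiple of $M_1$ with $Ia_p\le Q$. At level $k$, cut the indices $0,\dots,I-1$ into *windows* of $M_k$ consecutive indices, and give window $w$ a bit $\xi_{k,w}$. Windows of different levels are nested.

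With $U$ uniform in $[0,Q)$, copy $i$ of the cycle starts in year
$$x_i=U+ia_p+\sum_kh_k\,\xi_{k,\lfloor i/M_k\rfloor}.$$
Extend by $x_{i+I}=x_i+Q$. Production is then a function on $\mathbb Z_Q$. Copies may overlap, which is repaired in Section 6.2.

Let $x_{k,w}$ be the start year of the first copy of window $w$, computed with the bits of levels less than $k$ only. Define
$$v_{p,k,M}=\sum_{i=0}^{M-1}(g_p*\psi_k)(\cdot-ia_p),\qquad\nu_{p,k}=\sum_w(2\xi_{k,w}-1)\,\mathbf 1_{\{x_{k,w}\}}.$$
Telescoping (2) gives, on $\mathbb Z_Q$,
$$\sum_{i=0}^{I-1}g_p(\cdot-x_i)=\sum_{i=0}^{I-1}(g_p*\varphi_0)(\cdot-U-ia_p)+\sum_k\nu_{p,k}*v_{p,k,M_k}.\tag{4}$$

Given *biases* $\beta_{p,k}:\mathbb Z_Q\to[-1,1]$, the bits are drawn as follows. Choose a level $\kappa$ uniformly. All bits of the other levels are fair and independent. Given $U$ and these bits, the bits of level $\kappa$ are independent, and $2\xi_{\kappa,w}-1$ has mean $\beta_{p,\kappa}(x_{\kappa,w})$. Since $x_{\kappa,w}$ is uniform on $\mathbb Z_Q$,
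$$\mathbb E\nu_{p,k}=\theta_{p,k}\beta_{p,k},\qquad\theta_{p,k}=\frac I{KM_kQ}\ge\frac1{2KM_kA}.\tag{5}$$

At most one biased bit enters $x_{k,w}$, so $\Pr[x_{k,w}=x]\le2/Q$ for every $x\in\mathbb Z_Q$. Also, an arc of length $O(M_kA+\rho A)$ contains $x_{k,w}$ for only $O(\rho)$ windows $w$. If a real function $f$ is supported in such an arc, these two facts and the Cauchy–Schwarz inequality give
$$|(f*\nu_{p,k})(t)|=O(\rho)\|f\|_\infty,\qquad\mathbb E\,(f*\nu_{p,k})(t)^2=O\Big(\frac\rho{M_kA}\Big)\|f\|_2^2.\tag{6}$$

### 6.2. Restoring feasibility

Let $x_i^*=\min_{j>i}x_j-a_p$. Interrupt copy $i$ after the last period in which a copy starting in year $x_i^*$ would be cultivated. Leave the plot fallow in all unused periods. What remains of each copy is an initial part of it, preceded by at least as much fallow as in the cycle. By (H1) and (H2) this is a rotation, and the remaining harvests are not reduced.

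Let $e_p$ be the year of the last cultivated period of the cycle. If copy $i$ loses a harvest in year $t$, then some $j>i$ satisfies $x_j-a_p<x_i$ and
$$x_j-a_p\le t-e_p\le x_i.$$
The indices $i$ and $j$ must then lie in different windows at some level. Let $k$ be the first such level, let $w$ be the window of $i$, and put $y=x_{k,w}+(M_k-1)a_p$. The two copies share all earlier bits, so $x_j-a_p\ge y$ and $x_i\le y+2\rho h_k$. Therefore
$$t\in x_{k,w}+(M_k-1)a_p+e_p+[0,2\rho h_k].\tag{7}$$

Call $t$ *critical* for $p$ if (7) holds modulo $Q$ for some $k,w$, or if $(t-U)\bmod Q$ lies outside $[3\rho A,Ia_p)$. The second condition excludes at most $A^7$ values. Hence
$$\Pr[t\text{ is critical for }p]\le A^{-13}+O\Big(\sum_k\frac{\rho h_k}{M_kA}\Big).\tag{8}$$

By (3), $\varphi_0$ gives every residue class modulo $a_p$ a mass of at least $1/a_p-4^{-\rho}$. So in a noncritical year the first sum on the right of (4) is at least $\mu_p-A4^{-\rho}$. In any year, this sum is nonnegative and the left side of (4) is $O(\rho)$. The true production of $p$ in year $t$ is thus, in each coordinate, at least
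$$\mu_p-A4^{-\rho}+\sum_k(\nu_{p,k}*v_{p,k,M_k})(t)-O(\rho)\,\mathbf 1[t\text{ is critical for }p].\tag{9}$$

### 6.3. Tiers

Put $\eta=\Lambda^{-9}$ and $B=\Lambda^{13}$. The next lemma says that the later plots can imitate any plot of a tier with small coefficients, however different their profiles are. The proof removes columns of high leverage and samples the rest, an idea taken from matrix approximation [19].

**Lemma 3.** *The plots can be partitioned into $O(\Lambda)$ tiers $\mathcal T_1,\mathcal T_2,\dots$, with powers of two $1\le M_{k,m}\le A^5$ that are nonincreasing in $k$ and in $m$, such that:*

*(a) $|\mathcal T_m|\,h_k/(M_{k,m}A)\le4\rho B$ for all $k,m$.*

*(b) Suppose $M=M_{k,m}>1$ and put $W=MA$. For $p\in\mathcal T_m$ and $p'$ in a later tier, there are real functions $\alpha^k_{pp'}$ supported in $(-W,W)$ with*
$$\Big\|v_{p,k,M}-\sum_{p'}\alpha^k_{pp'}*v_{p',k,M}\Big\|_\infty\le Q^{-2},\qquad\|\alpha^k_{pp'}\|_\infty\le\frac{4\eta}W,\qquad\sum_{p\in\mathcal T_m}\|\alpha^k_{pp'}\|_2^2\le\frac{32\eta}W.$$

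**Proof:** Suppose $n$ plots remain. If $n<4\rho B$, they form the last tier, with all $M_{k,m}=1$.

Otherwise let $R$ be the largest number $2^j$, $j\in\mathbb Z$, with $BRA\le n$, and set $M_{k,m}=\max(1,h_kR)$. Then $n<2BRA$, which gives (a), and $RA\ge2\rho$. It suffices to select at least $n/5$ plots for which (b) holds.

*Step 1: a determinant bound.* Fix a level with $M=h_kR>1$. Since $2\rho h_k\le W$, each $v_{p,k,M}$ is supported in $[0,2W)$. For every remaining plot $p$ and every $0\le y<W$, form the column $u_{p,y}=v_{p,k,M}(\cdot-y)\in\mathbb R^{3dW}$. With $\varepsilon=Q^{-4}$, put
$$G=\varepsilon\,\mathrm{Id}+\sum_{p,y}u_{p,y}u_{p,y}^{\mathsf T}.$$

There are at most $Q$ columns. Each is the convolution of $\varphi_k$ with a vector of squared norm at most $Q$. Write $G-\varepsilon\,\mathrm{Id}$ in the Fourier basis of $\mathbb Z_{3W}$. By (3), its diagonal entries at frequencies $|\omega|\ge1/h_k$ sum to at most $4^{-\rho}Q^2=\varepsilon$. There are $O(W/h_k)=O(RA)$ other diagonal entries, each at most $Q^2$. Hadamard's inequality gives
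$$\ln\det(G/\varepsilon)=O(RA\Lambda).$$

*Step 2: deleting columns.* While some remaining column $u$ has $u^{\mathsf T}G^{-1}u>\eta/W$, delete it and update $G$. A deletion multiplies $\det G$ by $1-u^{\mathsf T}G^{-1}u\le e^{-\eta/W}$, and $\det(G/\varepsilon)$ stays at least 1. So $O(RA\Lambda W/\eta)$ columns are deleted.

Do this at every level with $M>1$. Call a plot *bad* if it loses more than half of its columns at some level. The number of bad plots is $O(KRA\Lambda/\eta)=O(\Lambda^{12}RA)$, which is at most $n/2$.

*Step 3: selecting the tier.* Select each plot that is not bad independently with probability $1/2$. At a given level, let $G'$ be obtained from $G$ by omitting the columns of the selected plots. Then $\mathbb EG'\succeq G/2$.

We use the matrix Chernoff bound [20, Theorem 1.1]. If independent positive semidefinite $N\times N$ matrices have norm at most $\eta$ and expected sum at least $\frac12\mathrm{Id}$, then their sum is at least $\frac14\mathrm{Id}$ except with probability $Ne^{-1/(16\eta)}$.

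After conjugation by $G^{-1/2}$, the contribution of each plot has trace at most $\eta$. The deterministic term $\varepsilon G^{-1}$ can be split into pieces of norm at most $\eta$. Hence some selection has at least $n/5$ plots and satisfies $G'\succeq G/4$ at all these levels. Take it as $\mathcal T_m$.

*Step 4: the coefficients.* For a surviving column of $p\in\mathcal T_m$,
$$u_{p,y}=\sum_{p',x}\big(u_{p',x}^{\mathsf T}G'^{-1}u_{p,y}\big)\,u_{p',x}+\varepsilon G'^{-1}u_{p,y},\tag{10}$$
where the sum runs over the surviving columns of the unselected plots. Since $G'^{-1}\preceq4G^{-1}$, every coefficient has modulus at most $4\eta/W$. The last term has norm at most $(\varepsilon\,u_{p,y}^{\mathsf T}G'^{-1}u_{p,y})^{1/2}\le Q^{-2}$. For fixed $(p',x)$,
$$\sum_{p,y}\big(u_{p',x}^{\mathsf T}G'^{-1}u_{p,y}\big)^2\le u_{p',x}^{\mathsf T}G'^{-1}GG'^{-1}u_{p',x}\le\frac{16\eta}W.$$

Translate (10) by $-y$ and average over the surviving values of $y$, of which there are at least $W/2$. This defines $\alpha^k_{pp'}$ and gives the first two bounds in (b). By convexity, and after summing over the at most $W$ values of $x$,
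$$\sum_p\|\alpha^k_{pp'}\|_2^2\le\frac2W\cdot W\cdot\frac{16\eta}W=\frac{32\eta}{W}.\qquad∎$$

### 6.4. Cancelling the errors

**Proof of Proposition 1:** The plots of tier $m$ use $M_k=M_{k,m}$. We sample the tiers in order and fix a good outcome for each before going on. The plots of one tier are sampled independently, and expectations refer to the experiment of that tier. Write $\tilde\nu_{p,k}=\nu_{p,k}-\mathbb E\nu_{p,k}$.

For $M_{k,m}>1$ and $p'$ in a tier after $m$, put
$$\gamma_{p',k,m}=\sum_{p\in\mathcal T_m}\alpha^k_{pp'}*\tilde\nu_{p,k}.$$
For $p'\in\mathcal T_{m'}$ and $M'=M_{k,m'}$, define the bias by
$$\theta_{p',k}\,\beta_{p',k}=-\sum_{\substack{m<m'\\M_{k,m}>1}}\ \sum_{j=0}^{M_{k,m}/M'-1}\gamma_{p',k,m}(\cdot-jM'a_{p'}).\tag{11}$$

Suppose that the biases of tier $m$ lie in $[-1,1]$. Then (1) provides an outcome with the following three properties.

1. For $M_{k,m}>1$, by (6) and Lemma 3(b),
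$$\|\gamma_{p',k,m}\|_\infty=\frac{O(\sqrt{\rho\eta\Lambda}+\rho\eta\Lambda)}{M_{k,m}A}=\frac{O(\Lambda^{-7/2})}{M_{k,m}A}.$$

2. For $M_{k,m}=1$,
$$\Big\|\sum_{p\in\mathcal T_m}\tilde\nu_{p,k}*v_{p,k,1}\Big\|_\infty=O(\sqrt V\Lambda^8).$$
Indeed, each coordinate $f$ of $v_{p,k,1}$ has $\|f\|_\infty\le1$ and $\|f\|_2^2\le\|f\|_1\le qVh_k$. By (6) and Lemma 3(a), the total variance is $O(\rho^2BV)$.

3. Every year is critical for $O(K\rho^2B)=O(\Lambda^{17})$ plots of $\mathcal T_m$. This follows from (8) and Lemma 3(a).

By (5), (11) and property 1 for the earlier tiers, the biases of the next tier are $O(K\cdot\Lambda\cdot\Lambda^{-7/2})=O(\Lambda^{-1/2})$. They lie in $[-1,1]$ because $A>A_0$. So all tiers can be sampled.

For $M'$ dividing $M$ we have $v_{p',k,M}=\sum_{j<M/M'}v_{p',k,M'}(\cdot-jM'a_{p'})$. Thus (5) and (11) give
$$\mathbb E\nu_{p',k}*v_{p',k,M'}=-\sum_m\gamma_{p',k,m}*v_{p',k,M_{k,m}},$$
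with $m$ ranging as in (11). Sum over $p'$ and $k$ and use Lemma 3(b). The result cancels all the terms $\tilde\nu_{p,k}*v_{p,k,M_{k,m}}$ with $M_{k,m}>1$. Since $\|\tilde\nu_{p,k}\|_1\le2Q$, the total error in this cancellation is at most $A^5K\cdot2Q\cdot Q^{-2}\le1$.

Now add up (9) over all plots. The terms with $M_{k,m}=1$ contribute $O(\sqrt V\Lambda^{11})$ by property 2. The critical years cost $O(\rho\cdot\Lambda\cdot\Lambda^{17})=O(\Lambda^{19})$ by property 3. ∎

## 7. Long cycles

Summing Proposition 1 over all scales would leave a dependence on $L$. For long cycles we instead build fractional plans whose errors are summable over the scales, and then round all these scales together.

Let $H$ be the power of two in $[L'^3,2L'^3)$. In a *flexible plan*, each spell has either a fixed start year or a random one. A random start year is distributed on a dyadic interval of length at least $H$, and its probabilities differ by a factor of at most 3. Every possible choice of start years must give rotations in which each spell harvests at least its profile. Production is counted according to these profiles.

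### 7.1. A flexible plan for one scale

**Proposition 2.** *There is an absolute constant $b$ with the following property. Any set of at most $A^5$ plots of a scale $A\ge A_0(2L')^b$ has a flexible plan whose expected production is always within $A^{-1/40}$ of $\sum_p\mu_p$.*

**Proof:** In this proof $\tilde O$ hides a factor $O((L'\Lambda)^c)$, with $c$ absolute. For $b$ and $A_0$ large, this factor is at most $\frac12A^{1/40}$.

Profiles of spells are vectors of $\mathbb R^{dL'}$. Let $F_p$ be the sum of the profiles of the spells in the cycle of $p$. For a $Q$-periodic plan, let $\Gamma(x)$ be the sum of the profiles of the spells starting in year $x$, weighted by their probabilities. The expected production in year $t$ is $\sum_{0\le u<L'}\Gamma(t-u)(u)$. It is therefore enough to obtain
$$\Big\|\Gamma(x)-\sum_pF_p/a_p\Big\|_\infty=\tilde O(A^{-1/20})\quad\text{for all }x.\tag{12}$$

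*Three stages.* A *spanner* of a finite family of vectors is a basis of its span, chosen from the family, of maximum volume. By Cramer's rule, every vector of the family has coordinates in $[-1,1]$ in this basis [21].

Repeatedly take a spanner of the profiles of the remaining plots, and remove the at most $dL'$ plots that own its spells.

- The first $n_2=\lceil A^{1.2}\rceil$ removals form stage 2.
- The next $n_1=\lceil A^{1.55}\rceil$ removals form stage 1.
- The remaining plots form stage 0.

Stop early if no plot remains.

For a spell $\sigma$ in a spanner, let $\ell_\sigma$ be the corresponding coordinate functional, extended linearly to $\mathbb R^{dL'}$. Let $\|z\|_{(i)}$ be the maximum of $\|z\|_\infty$ and of all $|\ell_\sigma(z)|$ with $\sigma$ in a spanner of a stage greater than $i$. Profiles of stages at most $i$ have $\|\cdot\|_{(i)}\le1$ and lie in the span of each of these spanners. We apply (1) separately to each functional defining these norms.

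Plot $p$ will perform $I_p$ cycles every $Q$ years. Let $N_i(x)$ be the contribution of stages $0,\dots,i$ to $\Gamma(x)$, minus the sum of $(I_p/Q)F_p$ over these stages.

*Stage 0.* Fix a length $a$ and number the stage-0 plots of this length $1,2,\dots$. We claim that exact repetitions can be given phases $\vartheta_p\in[0,a)$ with the following *balance property*. For every interval $X$ of plot numbers and every interval $Y$ of at most $A$ years, the profiles of the spells of plots in $X$ that start in $Y$ sum to $|Y|\sum_{p\in X}F_p/a$, up to $\tilde O(1)$ in $\|\cdot\|_{(0)}$.

To see this, take coordinates in a spanner of the stage-0 profiles. Associate with each plot $p$ and phase a vector indexed by a dyadic $X\subset[0,2A^5)$, a dyadic $Y\subset[0,A)$ and a coordinate. Its entry is zero if $p\notin X$. Otherwise it is the sum of that coordinate over the spells of $p$ whose start year modulo $a$ lies in $Y$. These vectors have norm $\tilde O(1)$. Apply Lemma 1 with uniform phases, and split general intervals into $O(\Lambda)$ dyadic ones. This proves the claim.

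Now draw $U_a$ uniformly in $[0,Q)$, independently for each $a$. Plot number $p$ performs $I_p=\lfloor Q/a\rfloor$ consecutive cycles from year $U_a+\vartheta_p+10pa$, and repeats this every $Q$ years.

Consider the years $U_a+[s,s+A)$, where $0\le s<Q$.

- Plots with $10pa+2a\le s$ follow their exact repetition, shifted by $U_a$.
- Plots with $10pa-a\ge s+A$ follow their exact repetition, shifted by $U_a-Q$.
- At most one plot is in neither case.

The first two sets are intervals of plot numbers, so the balance property applies to both. Hence the contribution of length $a$ to $\sum_{x\in Y}N_0(x)$ is always $\tilde O(1)$, and it has mean zero. There are at most $A$ lengths. By (1), we can fix the $U_a$ so that
$$\Big\|\sum_{x\in Y}N_0(x)\Big\|_{(0)}=\tilde O(A^{1/2})\quad\text{for every interval }Y\text{ with }|Y|\le A.\tag{13}$$

*Stages 1 and 2.* Let $\delta_1$ and $\delta_2$ be the largest powers of two not exceeding $A^{0.4}$ and $A^{0.75}$. Both are at least $H$ and divide $Q$. Let $\Pi_i$ denote averaging over the dyadic intervals of length $\delta_i$, which we call *cells*.

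For a plot of stage $i$, insert $2\delta_i$ fallow years before each spell of its cycle. The new length is $a_p'\le a_p+2q\delta_i$. Place $I_p=\lfloor Q/a_p'\rfloor$ consecutive copies from an independent uniform start year, and repeat this every $Q$ years. By (H2), each spell may then be moved by whole years anywhere within the cell containing its start year.

Give spell $\sigma$ the probability $(1+\tau_\sigma(x))/\delta_i$ of starting in year $x$ of that cell. Here $\tau_\sigma=0$, unless $\sigma$ belongs to a spanner, in which case
$$\tau_\sigma(x)=-\frac Q{I_pn_i}\,\ell_\sigma\big(N_{i-1}(x)-\Pi_iN_{i-1}(x)\big).$$
If stage $i$ has fewer than $n_i$ spanners, the lower stages are empty, so $N_{i-1}=0$ and $\tau_\sigma=0$.

The function $\tau_\sigma$ sums to zero on each cell, and
$$|\tau_\sigma|=O(A/n_i)\max_x\|N_{i-1}(x)\|_{(i-1)}.\tag{14}$$
We check below that this is at most $1/2$, as a flexible plan requires.

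Averaged over the uniform start year, a spell with profile $g$ contributes $(I_p/Q)(1+\tau_\sigma(x))g$ to $\Gamma(x)$. Each spanner thus cancels a fraction $1/n_i$ of $N_{i-1}-\Pi_iN_{i-1}$. Consequently
$$N_i=\Pi_iN_{i-1}+N_i',$$
where $N_i'$ is a sum of independent centred terms, one for each plot of stage $i$.

The contribution of one plot to $\Gamma(x)$ has norm $O(1/\delta_i)$, and is nonzero with probability $O(\delta_i/A)$. The same holds for its contribution to $\Pi_2\Gamma(x)$, with $\delta_2$ in place of $\delta_i$. By (1), the start years can be fixed so that, for all $x$,
$$\|N_i'(x)\|_{(i)}=\tilde O\Big(\sqrt{\frac{n_i}{A\delta_i}}\Big),\qquad\|\Pi_2N_i'(x)\|_{(i)}=\tilde O\Big(\sqrt{\frac{n_i}{A\delta_2}}\Big).\tag{15}$$

For stage 1, (13) and (14) give $|\tau_\sigma|=\tilde O(A^{-0.05})\le1/2$. Then (13) and (15) give
$$\|N_1(x)\|_{(1)}=\tilde O(A^{0.1}+A^{0.075}).$$
For stage 2, (14) now gives $|\tau_\sigma|=\tilde O(A^{-0.1})\le1/2$. Finally $N_2=\Pi_2N_0+\Pi_2N_1'+N_2'$, so
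$$\|N_2(x)\|_\infty=\tilde O(A^{-0.25}+A^{-0.1}+A^{-0.275}).$$

The inserted fallow years and the rounding of $I_p$ cost
$$\Big\|\sum_pF_p\Big(\frac1{a_p}-\frac{I_p}Q\Big)\Big\|_\infty=\tilde O\Big(\frac{A^5}Q+\frac{n_1\delta_1+n_2\delta_2}{A^2}\Big)=\tilde O(A^{-0.05}).$$
This proves (12). ∎

### 7.2. Fixing the start years

**Lemma 4.** *In the union of finitely many flexible plans from Proposition 2, the start years can be chosen so that production is always within $O(\sqrt V\log^2(2L'))$ of its expectation.*

**Proof:** We first shrink all intervals to length $H$, treating lengths $h>H$ in decreasing order. Consider the finitely many spells currently assigned to one dyadic interval of length $h$. Each must choose one half of it, and its distribution is then conditioned on that half.

The probabilities of a spell still differ by a factor of at most 3, so they are $O(1/h)$. Its conditional expected production therefore has Euclidean norm $O(L'/\sqrt h)$. All these vectors lie in the same $O(h)$ coordinates. By Lemma 1, the halves can be chosen with error $O(L'\sqrt{\log(2h)/h})$. A year is affected by at most two intervals of each length. Since $H\ge L'^3$, the errors sum to $O(1)$.

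Now consider one interval of length $H$. Let $f$ be one coordinate of a profile placed at a possible start year. For a dyadic interval $Y$, let $c_Y\in[0,1]$ be the measure of the set of $y\in(0,1)$ such that $Y$ is a maximal dyadic subinterval of $\{f>y\}$. Then $f=\sum_Yc_Y\mathbf 1_Y$.

The number of components of $\{f>y\}$ integrates over $y$ to at most $V/2$. Each component splits into $O(\log2L')$ maximal dyadic intervals. Hence
$$\sum_Yc_Y^2\le\sum_Yc_Y=O(V\log2L').$$

Apply Lemma 1 to these coefficient vectors, which have $O(H)$ coordinates. It selects start years with error $O(\sqrt V\log2L')$ in each coefficient. A year lies in $O(\log2L')$ dyadic intervals of length at most $L'$, and is affected by at most two intervals of length $H$. ∎

### 7.3. Proof of Theorem 1(i)

Cycles of length at most $A_0$ cost $O(1)$. On the other scales, the plots fixed by Lemma 2 cost $\sum_AO(1/A)=O(1)$, and at most $A^5$ plots remain on scale $A$.

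There are $O(\log2L')$ scales with $A_0<A<A_0(2L')^b$. By Proposition 1, each costs $O(\sqrt V\log^{19}(2L'))$.

On all larger scales, Proposition 2 gives flexible plans with total error $\sum_AA^{-1/40}=O(1)$. Lemma 4 turns their union into rotations at a further cost of $O(\sqrt V\log^2(2L'))$.

The total is $O(\sqrt V\log^{20}(2L'))$. ∎

## 8. Conclusion

For yearly periodic data satisfying (H1) and (H2), and a fixed number of products, land can be sized by long-run averages, up to a margin that does not grow with the number of plots or the fallow lengths. In the worst case this margin is $\sqrt V$ harvests of one plot, up to factors polylogarithmic in $L'$. It is proportional to the plot size, which is consistent with the savings from smaller plots observed in [3].

The shape of the yields matters. For one crop with declining yields, the worst-case margin lies between the orders $\log L'$ and $\log^{20}L'$. For arbitrary yields it is $L'^{1/2+o(1)}$.

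The constants are large and the exponent 20 has not been optimized, so the theorem is not a numerical sizing rule. Three questions remain: the exact power of the logarithm for declining yields, an efficient construction of the rotations, and the margin needed for demands that do not repeat from year to year.
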